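# The Odds of Synthesizing a Learner from *n* Grammars

Claude

*Autonomous unpublished manuscript*

A synthesizer receives at most $n$ r.e. indices, some of which may be equivalent, and must identify their languages from text. We show that if its final conjecture may contain finitely many errors, then its best probability of success is exactly $2/(k+1+n/2^k)$, where $k=\lfloor\log_2 n\rfloor$. For the same criterion we determine when $r$ out of $m$ deterministic synthesizers can succeed. If the number of errors is bounded by a constant, zero included, then the best probability is strictly smaller for every $n\ge3$. It equals $1, 2/3, 6/11, 14/29$ for $n=1,2,3,4$, and its reciprocal lies between $0.779\ln(n+1)$ and $1+0.93\ln n$.

*Contents.* 1. Preliminaries. 2. Randomized synthesizers and teams. 3. Finitely many errors. 4. Synthesis without errors. 5. Boundedly many errors. 6. Concluding remarks.

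Every finite collection of r.e. languages is identifiable. Nevertheless, Osherson, Stob, and Weinstein (1988; henceforth OSW) proved that no program turns every pair of r.e. indices into a learner for the two languages named (their Proposition 3A). They also showed that the difficulty vanishes for finite lists of pairwise inequivalent indices (their Proposition 3B). This paper measures the difficulty for arbitrary lists of length $n$. We ask how likely a synthesizer is to succeed if it may toss coins, and how many synthesizers are needed if it may not.

Let $P_a(n)$ be the best probability when $a$ errors are allowed in the final conjecture, with $a=*$ meaning finitely many. The results are as follows.

— $P_*(n)=2/(k+1+n/2^k)$, where $k=\lfloor\log_2 n\rfloor$.

— With finitely many errors allowed, an explicit recursion gives the least team in which $r$ members always succeed. One of $m$ members can be guaranteed to succeed iff $n<2^m$, and two of $m$ iff $n$ is below the Fibonacci number $F_{m+1}$. The first of these thresholds is the same when no errors are allowed.

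— For every finite $a$, we have $P_a(n)<P_*(n)$ as soon as $n\ge3$, and $P_a(n)<0.93\,P_*(n)$ for large $n$. The reciprocals of $P_a(n)$ begin with the harmonic numbers $1, 3/2, 11/6$, but the next is $29/14$ rather than $25/12$.

The closest earlier work is that of Baliga, Case, and Jain (1999), who continue the study of OSW and obtain positive results and lower bounds for relaxed criteria of convergence. Stephan and Terwijn (1999) measure universal learners by the oracles they need, and Zilles (2002) studies unions of uniformly solvable problems of function learning. Teams and probabilistic learners for a fixed collection are studied by Smith (1982) and Pitt (1989) and, for languages, by Jain and Sharma (1995, 1996), in whose work $2/3$ already appears as a critical ratio. Charikar, Pabbaraju, and Tewari (2025) characterize identification by lists of guesses, without computability requirements. Results about a fixed collection do not answer our question, since a fixed finite collection needs only one deterministic learner. We know of no earlier determination of the quantities above.

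## 1. Preliminaries

Notation follows OSW. Thus $W_e$ is the $e$th r.e. subset of $N$, and $W_{e,s}$ is the finite part of it enumerated in $s$ steps, with $W_{e,0}=\varnothing$. A number $i$ describes the collection $[i]=\{W_e\mid e\in W_i\}$. For $n\ge1$ we put
$$X_n=\{i\mid \operatorname{card}(W_i)\le n\},\qquad I=\{1,\dots,n\}.$$

A *text* for $L$ is an infinite sequence with range $L$. A finite sequence $\sigma$ has length $\operatorname{lh}(\sigma)$ and range $\operatorname{rng}(\sigma)$. It is *over* $L$ if $\operatorname{rng}(\sigma)\subseteq L$.

Let $a\in N\cup\{*\}$. An index $e$ is *$a$-correct* for $L$ if $W_e$ and $L$ differ on at most $a$ numbers (on finitely many, if $a=*$). A learner *$a$-identifies* a text if it is defined on all initial segments and converges to an index that is $a$-correct for the range of the text. For $a=0$ this is the criterion of Gold (1967). For errors, compare Case and Smith (1983).

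## 2. Randomized Synthesizers and Teams

Let $(\Omega,\mu)$ be either the space of infinite sequences of fair coin tosses, or $\{1,\dots,m\}$ with the uniform measure. Members of $\Omega$ are called *seeds*. We consider functions $S^\omega(i,\sigma)$ that are partial computable uniformly in the seed $\omega$.

DEFINITION 2A. (i) $S$ *$a$-performs $X_n$ with probability $p$* if for every $i\in X_n$ and every text $t$ for a member of $[i]$,
$$\mu\{\omega\mid \lambda\sigma.S^\omega(i,\sigma)\ a\text{-identifies } t\}\ge p .$$

(ii) $P_a(n)$ is the supremum of the values $p$ achievable with coin tosses.

(iii) An *$(r,m)$-team $a$-performs $X_n$* if $p=r/m$ is achievable with $\Omega=\{1,\dots,m\}$.

**Conventions for positive results.** The set $W_i$ can be found in the limit. We may therefore assume that we are given indices for languages $A_1,\dots,A_n$, padding the list by repetition if necessary. Write $A_{j,s}$ for the part of $A_j$ enumerated in $s$ steps. A *class* is an equivalence class of the relation $A_j=A_k$ on $I$.

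For $\sigma$ of length $s$, let $j(\sigma)$ be the least $j$ for which $A_{j,s}$ and $\operatorname{rng}(\sigma)$ agree on the longest initial part of $[0,s]$. On a text for the language of a class $C$, we have $j(\sigma)\in C$ from some point on.

For rational $K>0$ we may regard a sequence of coin tosses as a uniformly distributed point of $[0,K)$. Membership in a finite union of rational intervals can then be decided for almost every seed. If $K$ and all the endpoints used are integers, the same construction gives a team with one member for each unit interval.

**Conventions for negative results.** Given $S$, we enumerate languages $A_1,\dots,A_n$. By the recursion theorem we may use a number $i$ such that $W_i$ consists of $n$ indices, one for each $A_j$.

Let $M^\omega(\sigma)$ be $S^\omega(i,\tau)$ for the longest initial segment $\tau$ of $\sigma$ on which this computation halts within $\operatorname{lh}(\sigma)$ steps, and $0$ if there is none. Then $M$ is total, and $M^\omega(\sigma)$ depends on at most the first $\operatorname{lh}(\sigma)$ tosses. Whenever $S^\omega(i,\cdot)$ converges on a text, $M^\omega$ converges to the same index.

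Call a set of seeds *simple* if membership in it depends on a fixed finite number of tosses. For teams, every set of seeds is simple. We need a probabilistic form of the locking sequences of Blum and Blum (1975).

DEFINITION 2B. Let $\sigma$ be over $L$ and let $R$ be simple. The pair $(\sigma,R)$ is an *$\varepsilon$-lock for $L$* if for every extension $\tau$ of $\sigma$ over $L$,
$$\mu\{\omega\in R\mid M^\omega\text{ changes its conjecture somewhere between }\sigma\text{ and }\tau\}\le\varepsilon .$$

Three properties are immediate.

- A lock remains one if $R$ is shrunk, if $\sigma$ is extended over $L$, or if $L$ is replaced by a subset containing $\operatorname{rng}(\sigma)$.
- If $(\sigma,R)$ is an $\varepsilon$-lock and $(\sigma,R')$ an $\varepsilon'$-lock for $L$, then $(\sigma,R\cup R')$ is an $(\varepsilon+\varepsilon')$-lock for $L$.
- For recursive $L$ and rational $\varepsilon$, failure to be an $\varepsilon$-lock is an r.e. condition.

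LEMMA 2A. *Suppose that $M$ $a$-identifies each text for $L\ne\varnothing$ with probability at least $p$. Let $\sigma_0$ be over $L$, and let $\varepsilon>0$. Then there is an $\varepsilon$-lock $(\sigma,R)$ for $L$ such that $\sigma$ extends $\sigma_0$, $\mu(R)\ge p-\varepsilon$, and $M^\omega(\sigma)$ is $a$-correct for $L$ for every $\omega\in R$.*

*Proof.* All sequences in this proof are over $L$. For $\tau$ extending $\alpha$, let $H(\alpha,\tau)$ be the simple set of seeds whose conjecture is constant between $\alpha$ and $\tau$ and is $a$-correct for $L$.

Some $\alpha$ extending $\sigma_0$ satisfies $\mu H(\alpha,\tau)\ge p-\varepsilon$ for all extensions $\tau$. Otherwise we could build a text for $L$ with successively longer initial segments $\alpha_0,\tau_0,\alpha_1,\tau_1,\dots$ such that $\mu H(\alpha_k,\tau_k)<p-\varepsilon$ for every $k$. A seed that succeeds on this text belongs to all but finitely many of these sets. By Fatou's lemma the probability of success would be at most $p-\varepsilon$.

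Fix such an $\alpha$. Choose $\sigma$ so that $\mu H(\alpha,\sigma)$ is within $\varepsilon$ of $\inf_\tau\mu H(\alpha,\tau)$, and take $R=H(\alpha,\sigma)$. ∎

## 3. Finitely Many Errors

For $a=*$, both of our questions are answered by one recursion, taken with or without rounding.

DEFINITION 3A. Let $g(1)=1$ and $f_r(1)=r$. For $n\ge2$, let
$$g(n)=\max_{0<k<n}\frac{1+g(k)+g(n-k)}2,\qquad f_r(n)=\max_{0<k<n}\left\lceil\frac{r+f_r(k)+f_r(n-k)}2\right\rceil .$$

By induction, these functions are nondecreasing.

PROPOSITION 3A. *Let $n\ge1$ and $1\le r\le m$.*

(i) *$P_*(n)=1/g(n)$, and this probability is attained.*

(ii) *An $(r,m)$-team $*$-performs $X_n$ iff $m\ge f_r(n)$.*

*Proof of the positive halves.* Let $f$ be $f_r$ for (ii). For (i), let $f=g$ and $r=1$. Seeds are points of $[0,f(n))$.

The list $A_1,\dots,A_n$ determines a binary tree $T$ of subsets of $I$, with root $I$. A node $B$ is a leaf if the $A_j$ with $j\in B$ are all equal. Otherwise, take the least number that lies in some but not all of them, and split $B$ according to which of them contain it. (Least points of difference are also used in OSW, Proposition 3B.) The leaves of $T$ are the classes.

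Define $T_s$ in the same way from $A_{1,s},\dots,A_{n,s}$. For all large $s$, the tree $T_s$ consists of $T$, perhaps with further splits below its leaves.

Given any such tree, we assign to each node $B$ a set $R_B$ of seeds of total length $r$. The root receives $[0,r)$. A child $B'$ of $B$ inherits a part of $R_B$ of length
$$\max\{0,\ r-f(|B|)+f(|B'|)\}.$$
The remainder of $R_{B'}$ is taken from seeds assigned to no ancestor of $B'$.

Each inherited length is at most $r$, since $f$ is nondecreasing. If both children $B',B''$ inherit a positive length, the two lengths sum to at most $r$, because $2f(|B|)\ge r+f(|B'|)+f(|B''|)$. So we make the two inherited parts disjoint. The total length used on the path to $B$ is at most $r+f(n)-f(|B|)\le f(n)$, so there are always enough seeds.

Make these choices from the root downward by a fixed rule, using rational intervals, and using unit intervals in case (ii). There are finitely many trees on $I$. Hence the seeds fall into finitely many *cells* such that every $R_B$, in every tree, is a union of cells.

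For a set $B$ and a cell $c$, let $e(B,c)$ be an index for the following enumeration. At stage $s$, do nothing unless $B$ is a node of $T_s$ and $c\subseteq R_B$. In that case start at $B$, and pass to the child that inherits $c$ for as long as there is one. Take the least $j$ in the node reached, and enumerate $A_{j,s}$.

On input $\sigma$, a seed in cell $c$ follows the path of $T_{\operatorname{lh}(\sigma)}$ from the root to the leaf containing $j(\sigma)$. It conjectures $e(B,c)$ for the first node $B$ on this path with $c\subseteq R_B$, and $0$ if there is none.

Consider a text for the language $L$ of a class $C$. The path eventually always begins with the path of $T$ to $C$. So each seed in $R_C$ converges to some $e(B,c)$, and $c$ is inherited at every step from $B$ to $C$. At every late stage $s$, the index $e(B,c)$ therefore enumerates $A_{j,s}$ for some $j\in C$. Its language is the union of $L$ and a finite set. The probability of success is at least $r/f(n)$. ∎

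*Proof of the negative halves.* Suppose that $S$ $*$-performs $X_n$ with probability $p>0$. For (i), we may take $p$ rational, and we put $h=pg$ and $\delta=0$. For (ii), put $p=r/m$, $h=f_r/m$, and $\delta=1/m$. In both cases we must show that $h(n)\le1$.

Fix a binary tree on $I$ whose leaves are singletons and in which every split attains the maximum in Definition 3A. Put $\kappa_B=1+p-h(|B|)$. Then $\kappa_B=1$ at the leaves. If $B$ has children $B',B''$, then
$$\kappa_{B'}+\kappa_{B''}\le2\kappa_B+p+\delta. \tag{1}$$
Moreover, $\mu(\Lambda)>\kappa_B$ implies $\mu(\Lambda)\ge\kappa_B+\delta$. Let $N_B$ be the set of numbers congruent modulo $n$ to a member of $B$. Fix a rational $\varepsilon>0$.

*Construction.* We describe a recursive procedure. A call at a node $B$ of depth $d$ receives a recursive language $L\supseteq N_B$, a sequence $\sigma^-$ over $L$, and a simple set $\Lambda^-$. The initial call is at $I$, which has depth $0$. It receives $N$, the empty sequence, and $\varnothing$.

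A *candidate* for the call is a pair $(\sigma,\Lambda)$ such that $\sigma$ extends $\sigma^-$ over $L$, the set $\Lambda\supseteq\Lambda^-$ is simple, and $\mu(\Lambda)>\kappa_B$. If $\kappa_B\ge1$ there are no candidates, and the call just enumerates $L$ into each $A_j$ with $j\in B$. Otherwise there are infinitely many, and the call treats them in turn as follows.

1. Choose $b$ greater than the number of candidates already treated, every member of $\operatorname{rng}(\sigma)$, and every number enumerated so far. Put $L\cap[0,b]$ into each $A_j$ with $j\in B$.
2. At each child $B'$ of $B$, start a call with inputs $N_{B'}\cup(L\cap[0,b])$, $\sigma$, and $\Lambda$.
3. Meanwhile, search for a witness that $(\sigma,\Lambda)$ is not a $(d+1)\varepsilon$-lock for $L$. If one is found, cancel all calls below $B$ and go to the next candidate.

When a call begins, each $A_j$ with $j\in B$ is contained in its language $L$. This remains so until the call is cancelled.

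*Verification.* Consider only calls that are never cancelled. For each of them, $(\sigma^-,\Lambda^-)$ is a $d\varepsilon$-lock for its language $L$. Such a call *settles* if it stays with one candidate forever, and is *terminal* otherwise.

A terminal call at $B$ makes $A_j=L$ for all $j\in B$, and $L$ is a finite variant of $N_B$. The nodes of terminal calls are pairwise disjoint. Let $E(B)$ be the set of indices of finite variants of the sets $N_C$, for terminal $C\subseteq B$. Then siblings have disjoint sets $E$.

For the call at $B$, put
$$D(B)=\mu\{\omega\in\Lambda^-\mid M^\omega(\sigma^-)\in E(B)\}.$$
We prove, from the terminal calls upward, that
$$D(B)\ge p+\mu(\Lambda^-)-\kappa_B-(2|B|-1)n\varepsilon. \tag{2}$$

Suppose that the call is terminal. Then $L\in[i]$, so Lemma 2A provides a lock $(\sigma,R)$ with $\sigma$ extending $\sigma^-$. The pair $(\sigma,\Lambda^-\cup R)$ is a $(d+1)\varepsilon$-lock for $L$. It cannot be a candidate, since the call would then settle. Hence $\mu(\Lambda^-\cup R)\le\kappa_B$, and so
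$$\mu(\Lambda^-\cap R)\ge p-\varepsilon+\mu(\Lambda^-)-\kappa_B .$$
Apart from a set of measure at most $d\varepsilon$, these seeds make the same conjecture at $\sigma^-$ as at $\sigma$. Since $d+1\le n$, this gives (2).

Suppose that the call settles on $(\sigma,\Lambda)$. The seeds of $\Lambda$ whose conjecture at $\sigma$ lies in $E(B)$ have measure $D(B')+D(B'')$. Discard those outside $\Lambda^-$, and those that changed their conjecture after $\sigma^-$. This gives
$$D(B)\ge D(B')+D(B'')-\mu(\Lambda)+\mu(\Lambda^-)-n\varepsilon .$$
By (2) for the children, the right side is at least
$$2p+\mu(\Lambda)-\kappa_{B'}-\kappa_{B''}+\mu(\Lambda^-)-(2|B|-1)n\varepsilon .$$
Now (1) and $\mu(\Lambda)\ge\kappa_B+\delta$ yield (2).

At the root $D(I)=0$, so (2) gives $h(n)\le1+2n^2\varepsilon$. Since $\varepsilon$ was arbitrary, $h(n)\le1$. ∎

Let $F_1=F_2=1,\ F_3=2,\dots$ be the Fibonacci numbers.

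COROLLARY 3A. (i) *If $2^k\le n\le2^{k+1}$, then $P_*(n)=2/(k+1+n/2^k)$.*

(ii) *A $(1,m)$-team $*$-performs $X_n$ iff $n<2^m$.*

(iii) *For $m\ge2$, a $(2,m)$-team $*$-performs $X_n$ iff $n<F_{m+1}$.*

*Proof.* For real $x\in[2^k,2^{k+1}]$ put $G(x)=(k+1+x/2^k)/2$. This function is concave, is linear between consecutive integers, and satisfies $G(2x)=G(x)+1/2$. Hence $(1+G(u)+G(n-u))/2\le G(n)$ for integers $0<u<n$, with equality at $u=\lfloor n/2\rfloor$. So $g=G$ on the integers, which proves (i).

Let $n_j$ be the least $n$ with $f_r(n)\ge r+j$. Then $n_0=1$, and for $j\ge1$ Definition 3A gives
$$n_j=\min\{n_u+n_w\mid 0\le u,w<j,\ u+w\ge2j-1-r\}.$$
For $r=1$ this yields $n_j=2^j$. For $r=2$ it yields $n_1=2$ and $n_j=n_{j-1}+n_{j-2}$, so $n_j=F_{j+2}$. Finally, $f_r(n)\le m$ iff $n<n_{m-r+1}$. ∎

The case $m=1$, $n=2$ of (ii) already contains the impossibility theorem of OSW, since our counterexamples use exactly $n$ indices.

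## 4. Synthesis without Errors

The conjectures of Section 3 pick up wrong numbers while the tree is still changing. To avoid errors, a conjecture may pass from one group of grammars to another only when the new group has confirmed everything it has enumerated.

PROPOSITION 4A. (i) *For all $n\ge1$, $1/P_0(n)\le1+0.93\ln n$.*

(ii) *$P_0(2)\ge2/3$, $P_0(3)\ge6/11$, and $P_0(4)\ge14/29$.*

(iii) *A $(1,m)$-team $0$-performs $X_n$ iff $n<2^m$.*

The proof uses two lemmas. The first resembles dynamic voting in replicated databases (Jajodia and Mutchler, 1990), where a quorum may shrink provided that it overlaps its predecessor.

Examine the nonempty subsets of $I$ cyclically, one at each stage, beginning with $I$. The set examined may *fire*. If $X$ fires, it *crosses* each $B$ such that $X\cap B\ne\varnothing$ and $X\not\subseteq B$.

The rule for firing is this. Let $B$ be examined at stage $s$, and let $s'$ be the last earlier stage at which $B$ fired or was crossed ($0$ if there is none). Then $B$ fires if
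$$A_{j,s'}\subseteq A_{k,s}\quad\text{for all }j,k\in B .$$
The *content* of this firing is $\bigcap_{k\in B}A_{k,s}$.

A set that fires infinitely often lies within a class. So each class is crossed only finitely often, and therefore fires infinitely often.

Call $B$ *alive* if it has fired at some stage and has not been crossed since. The earliest such stage is its *birth*. If two alive sets meet, the one that fired more recently is contained in the other. Thus the alive sets containing a given $j$ form a chain. The chain begins with $I$, and its smaller members were born later.

Let $C$ be a class, with language $L$. From some stage on, $C$ is alive and no proper superset of $C$ fires. Hence the alive sets that include $C$ eventually form a fixed chain
$$I=B_0\supset B_1\supset\dots\supset B_d=C,$$
with fixed births $s_0<\dots<s_d$. We call it the *final chain* of $C$.

DEFINITION 4A. (i) A *family* is an upward closed collection of nonempty subsets of $I$.

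(ii) For a family $\mathcal F$, the program $\Pi(B,s,\mathcal F)$ acts as follows from stage $s$ on. Suppose that a set $X\subseteq B$ with $X\in\mathcal F$ fires, and that the content includes everything the program has enumerated so far. Then the program *copies* $X$, that is, it enumerates the content.

LEMMA 4A. *In the final chain of $C$, let $h\le d$. Suppose that $C\in\mathcal F$, and that $B_{k-1}-B_k\notin\mathcal F$ whenever $h<k\le d$. Then $\Pi(B_h,s_h,\mathcal F)$ enumerates exactly $L$.*

*Proof.* We show by induction on $k\ge h$ that, at the end of every stage from $s_k$ on, the set most recently copied lies in $B_k$. This holds for $k=h$, because $B_h$ is copied at stage $s_h$.

Let $k>h$. From stage $s_{k-1}$ on, the set most recently copied belongs to $\mathcal F$ and lies in $B_{k-1}$. Since $B_{k-1}-B_k\notin\mathcal F$, it meets $B_k$.

Let $X$ be the last set copied before stage $s_k$, say at stage $s$. If $X\subseteq B_k$, the assertion holds at stage $s_k$. Otherwise $X$ crossed $B_k$ at stage $s$. Take $j\in X\cap B_k$. Everything enumerated so far lies in $A_{j,s}$, and by the firing rule $A_{j,s}$ lies in the content of $B_k$ at stage $s_k$. So $B_k$ is copied at that stage. Afterwards $B_k$ is never crossed, so every set copied, since it meets $B_k$, lies in $B_k$. This completes the induction.

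Taking $k=d$ shows that the program enumerates a subset of $L$. It copies infinitely often, for otherwise its finite output would lie in the content of every late firing of $C$. A late copy at stage $s$ includes $\bigcap_{j\in C}A_{j,s}$. So all of $L$ is enumerated. ∎

DEFINITION 4B. A *plan* assigns to every chain $I=B_0\supset\dots\supset B_d\ne\varnothing$ a probability distribution on the families that contain $B_d$. Given a chain, let $\nu_k$ be the distribution assigned to its initial part ending in $B_k$. The *loss* at step $k\ge1$ is
$$1-\sum_{\mathcal F:\ B_{k-1}-B_k\notin\mathcal F}\min\{\nu_{k-1}(\mathcal F),\nu_k(\mathcal F)\}.$$
The *cost* of the chain is $1$ plus the sum of its losses.

LEMMA 4B. *If a plan gives every chain cost at most $K$, then $P_0(n)\ge1/K$. If in addition $K$ is an integer and all the distributions are point masses, then a $(1,K)$-team $0$-performs $X_n$.*

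*Proof.* There are finitely many chains and families, and costs depend continuously on the plan. Since $P_0(n)$ is a supremum, we may assume that $K$ and the plan are rational.

On input $\sigma$, form the chain $B_0\supset B_1\supset\cdots$ of sets that contain $j(\sigma)$ and are alive at stage $\operatorname{lh}(\sigma)$. Let $s_k$ be the birth of $B_k$. For $k=0,1,\dots$ in turn, assign to the families $\mathcal F$ disjoint sets $J_k(\mathcal F)\subseteq[0,K)$ of lengths $\nu_k(\mathcal F)$. This is done by a fixed rule, as follows.

If $k>0$ and $B_{k-1}-B_k\notin\mathcal F$, retain a part of $J_{k-1}(\mathcal F)$ of length $\min\{\nu_{k-1}(\mathcal F),\nu_k(\mathcal F)\}$. Fill the rest of $J_k(\mathcal F)$ with seeds not yet used. These new seeds conjecture a fixed index for $\Pi(B_k,s_k,\mathcal F)$. The total length used is the cost of the chain, so there are enough seeds. Seeds never used conjecture $0$.

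On a text for the language of $C$, the chain eventually always begins with the final chain of $C$. The conjectures of the seeds in $\bigcup_{\mathcal F}J_d(\mathcal F)$ then stop changing, and they are correct by Lemma 4A. These seeds have total length $1$. For point masses, only unit intervals are needed. ∎

*Proof of Proposition 4A.* We use the families
$$\mathcal D_j=\{X\mid j\in X\},\qquad \mathcal T_x=\{X\mid |X|\ge x\}\quad(x>0).$$

(i) Put $\lambda=6\ln(3/2)+\ln3-2=1.531\ldots$. For $0<z<1$,
$$6z+\max\{0,\lambda+\ln z\}\le-6\ln(1-z). \tag{3}$$
Indeed, $z\le-\ln(1-z)$. Also, the function $-6\ln(1-z)-6z-\ln z$ has derivative $(3z-1)(2z+1)/(z(1-z))$, so its minimum is its value $\lambda$ at $z=1/3$.

To a chain ending in $B$, assign the following distribution. Weight $6/(6+\lambda)$ is spread evenly over the $\mathcal D_j$ with $j\in B$. The remaining weight goes to the $\mathcal T_x$, where $x$ has density $1/((6+\lambda)x)$ on $(e^{-\lambda}|B|,|B|]$.

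Consider a step from $B$ to $B'$, with $|B'|=(1-z)|B|$. The old weight of each $\mathcal D_j$ with $j\in B'$ is retained. So is the weight contributed by all $x$ with
$$\max\{e^{-\lambda},z\}\,|B|<x\le(1-z)|B| .$$
By (3), the loss is therefore at most
$$\frac{6z+\max\{0,\lambda+\ln z\}-\ln(1-z)}{6+\lambda}\le\frac7{6+\lambda}\ln\frac{|B|}{|B'|}.$$
These bounds telescope, and $7/(6+\lambda)<0.93$.

(ii) For $n=2,3$, spread all the weight evenly over the $\mathcal D_j$ with $j$ in the last set of the chain. The largest costs are $3/2$ and $11/6$.

For $n=4$, do the same, with one change. If the last set has at least three members, or has two members and its predecessor has three, first reserve weight $1/7$ for $\mathcal T_2$. It suffices to check chains that end in a singleton.

| Sizes | Losses | Cost |
|---|---|---|
| 4, 3, 2, 1 | 3/14, 2/7, 4/7 | 29/14 |
| 4, 2, 1 | 4/7, 1/2 | 29/14 |
| 4, 3, 1 | 3/14, 5/7 | 27/14 |
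| 4, 1 | 11/14 | 25/14 |

(iii) Necessity follows from Corollary 3A. For sufficiency, assign to a chain ending in $B$ the point mass on $\mathcal T_{2^k}$, where $2^k\le|B|<2^{k+1}$. A step that leaves $k$ unchanged removes fewer than $2^k$ members, so its loss is $0$. Hence every cost is at most $\lfloor\log_2n\rfloor+1\le m$. ∎

## 5. Boundedly Many Errors

We now show that the values in Proposition 4A(ii) are optimal, and that for $n\ge3$ no fixed allowance of errors recovers the probability found in Section 3. Put
$$c=\frac9{23\ln2-4\ln3}=0.7793\ldots .$$

PROPOSITION 5A. *Let $a\in N$.*

(i) *$P_a(2)=2/3$, $P_a(3)=6/11$, and $P_a(4)=14/29$.*

(ii) *$P_a(n)<P_*(n)$ for all $n\ge3$.*

(iii) *$1/P_a(n)\ge c\ln(n+1)$ for all $n\ge1$.*

A conjecture that has enumerated $a+1$ numbers can be refuted for good by keeping those numbers out of the target language. The following game isolates this advantage.

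Fix a dyadic rational $q\in(0,1)$. The *weight* of a simple set $R$ of coin sequences is $\|R\|=\mu(R)/q$.

A challenger may *open* a move by naming a nonempty subset of $I$. This subset must be contained in the set named by each move still open. A respondent replies with a simple set of weight $1$. The challenger may also *close* the latest of the open moves.

Number the moves in order of opening, and let $B_u$ and $R_u$ be the set and the reply of move $u$. Say that $x$ *reaches* $w$ if there are moves $x=u_0<\dots<u_k=w$, with $k\ge0$, whose consecutive sets intersect. Replies must obey one rule:

> If $u<x<w$, move $u$ is still open when $w$ is opened, and $x$ does not reach $w$, then $R_u\cap R_x\cap R_w=\varnothing$.

DEFINITION 5A. The *score* of a play is the weight of the union of all its replies. The challenger *forces* $y$ if, for each $q$, some computable strategy stops after a bounded number of moves, with all moves closed, and scores at least $y$ in every completed play. Let $v(n)$ be the supremum of the numbers forced.

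Clearly $v(1)\ge1$.

LEMMA 5A. *For all $a\in N$ and $n\ge1$, $v(n)\le1/P_a(n)$.*

*Proof.* Suppose that $S$ $a$-performs $X_n$ with probability $p$, and that $y$ is forced. Take a dyadic $q$ with $0<q<p$, and a corresponding strategy with at most $\ell$ moves. Choose a rational $\varepsilon>0$ with $(2\ell^2+1)\varepsilon<p-q$. We show that a completed play exists. Its score is at most $1/q$, so letting $q$ tend to $p$ gives $y\le1/p$.

*Construction.* We maintain a current play that follows the strategy. When a move $w$ is opened, it receives a set $Z_w$ of $2a+1$ numbers, larger than all numbers used so far in the construction. It also receives the language
$$L_w=N-\bigcup\{Z_x\mid x<w\text{ and }x\text{ does not reach }w\}.$$
Each answered move $u$ carries a sequence $\sigma_u$ as well as its reply. A *candidate* for $w$ is a pair $(\sigma,R)$ such that:

- $R$ is a legal reply to $w$;
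- $\sigma$ is over $L_w$ and extends $\sigma_u$ for every earlier open move $u$;
- for every $\omega\in R$, the set $W_{M^\omega(\sigma)}$ contains at least $a+1$ members of $Z_w$.

The candidates for $w$ form an r.e. set, which we enumerate without repetition. Open the first move. At stage $s$, do the following.

1. For each open, answered move $u$, search for $s$ steps for a witness that $(\sigma_u,R_u)$ is not an $\varepsilon$-lock for $L_u$. If some search succeeds, take the earliest such $u$, withdraw its answer, and delete all later moves.
2. The last move $w$ is now open and unanswered. Put $L_w\cap[0,s]$ into each $A_j$ with $j\in B_w$. Run one more step of the enumeration of candidates for $w$. If a candidate appears, accept it as $(\sigma_w,R_w)$, and follow the strategy until it opens another move or stops. If it stops, halt the construction.

*Two invariants.* Suppose that $u$ is open when $w$ is opened. All moves from $u$ to $w$ name subsets of $B_u$. Consequently,
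$$\text{for }x\le u,\quad x\text{ reaches }w\iff x\text{ reaches }u. \tag{4}$$
It follows that $L_w\subseteq L_u$. It also follows that $\sigma_u$ is over $L_w$, because the sets $Z_x$ with $x>u$ were chosen after $\sigma_u$ was accepted.

Next, let $x$ be a move of the current play. Whenever $Z_x$ meets the part of $A_j$ enumerated so far, $x$ reaches a move of the current play whose set contains $j$. Opening a move preserves this property, since its numbers are new. Enumeration preserves it, by the definition of $L_w$. Deleting the moves after $u$ preserves it, by (4) and because their sets lie in $B_u$.

In particular, whenever $w$ is the last move and $j\in B_w$, the part of $A_j$ enumerated so far lies in $L_w$.

*The construction halts.* Suppose not. Plays have bounded length, so there is a move $w$ that is never deleted and never receives a permanent answer. The answer to a closed move cannot be withdrawn, so $w$ is never closed. It is the last move in step 2 infinitely often. Hence $A_j=L_w$ for $j\in B_w$.

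Every earlier move $u$ that is open at $w$ stays open and keeps its answer. So $(\sigma_u,R_u)$ really is an $\varepsilon$-lock for $L_u$. These sequences $\sigma_u$ extend one another and are over $L_w$. Apply Lemma 2A to $L_w$ and the longest of them (the empty sequence if there is none), obtaining $(\sigma,R)$.

Let $u<x<w$, where $u$ is open and $x$ does not reach $w$. Take $\omega\in R_u\cap R_x\cap R$. The conjecture $M^\omega(\sigma_x)$ enumerates $a+1$ numbers outside $L_w$, whereas $M^\omega(\sigma)$ is $a$-correct for $L_w$. So one of these two conjectures differs from $M^\omega(\sigma_u)$. Both $\sigma_x$ and $\sigma$ extend $\sigma_u$ over $L_u$. Therefore
$$\mu(R_u\cap R_x\cap R)\le2\varepsilon .$$

Remove all these intersections from $R$. What remains is simple and has measure greater than $q$, so it has a simple subset $R'$ of measure exactly $q$. Since $Z_w\subseteq L_w$, every index that is $a$-correct for $L_w$ enumerates at least $a+1$ members of $Z_w$. Thus $(\sigma,R')$ is both a candidate for $w$ and an $\varepsilon$-lock for $L_w$. It is eventually accepted and never withdrawn, which contradicts the choice of $w$. ∎

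By Proposition 4A, it follows that $v(n)$ is finite.

LEMMA 5B. (i) *If $0<k<n$, then $2v(n)\ge1+v(k)+v(n-k)$.*

(ii) *$v(3)\ge11/6$ and $v(4)\ge29/14$.*

(iii) *If $1\le k\le n/4$, then $13v(n)\ge9+6v(k)+4v(n-k)+3v(n-2k)$.*

*Proof.* Fix a small rational $\varepsilon>0$. To *run* a set $X$ is to play, inside $X$, a strategy that forces $v(|X|)-\varepsilon$. The *yield* of the run is the union of its replies. Replies that are legal in the whole play are legal within the run, so the yield has weight at least $v(|X|)-\varepsilon$. In the numerical inequalities below we omit additive errors bounded by a constant times $\varepsilon$. They vanish on taking suprema.

The rule of the game has the following consequence.

> (S) Suppose that, during some stretch of play after $u$, the move $u$ stays open and every move lies either inside $X$ or outside $X$. Then no point of $R_u$ belongs to replies of both kinds.

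Each strategy below begins by opening $I$, with reply $R$, and keeps this move open until the end.

*Two blocks.* Run a set of size $k$ and then its complement, with yields $U_1$ and $U_2$. By (S), $R\cap U_1\cap U_2=\varnothing$. The score is at least
$$1+\tfrac12\bigl(\|U_1-R\|+\|U_2-R\|\bigr)\ge1+\tfrac12\bigl(v(k)+v(n-k)-1\bigr).$$
This proves (i).

*A routine for three blocks.* Let $Y_1,Y_2,Y_3$ be disjoint sets of size $k$, contained in the sets of all the open moves. Let $\Lambda$ be the union of the replies to those moves. Run $Y_3$, with yield $U_3$. Then repeat the following round.

> Open $Y_1\cup Y_2$, with reply $Q$. Run $Y_1$ and then $Y_2$, with yields $U_1$ and $U_2$. Close $Y_1\cup Y_2$. Write $b_j=\|U_j\cap\Lambda\|$. If $b_j>b_3+\varepsilon$ for some $j\in\{1,2\}$, exchange the names $Y_j$ and $Y_3$, let $U_j$ be the new $U_3$, and repeat. Otherwise stop.

Each repetition raises $b_3$ by more than $\varepsilon$, so the number of rounds is bounded. Every move after the run that yielded the current $U_3$ avoids $Y_3$. At the end, (S) therefore gives
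$$\Lambda\cap U_3\cap(Q\cup U_1\cup U_2)=\varnothing,\qquad(\Lambda\cup Q)\cap U_1\cap U_2=\varnothing. \tag{5}$$
Put $b=(b_1+b_2)/2$ and $\eta=\|Q-\Lambda\|$. Then $b\le b_3$. Averaging $\|\Lambda\cup Q\cup U_j\|$ over $j=1,2$, and using (5), we obtain
$$\text{score}\ge\|\Lambda\|+\eta/2+v(k)-b. \tag{6}$$

For $n=3$, use this routine with $k=1$ and $\Lambda=R$. By (5), $\eta\ge b_3$, so (6) gives a score of at least $2-b_3/2$. Now run $Y_1\cup Y_2$. Its yield avoids $R\cap U_3$, so the score is also at least $v(2)+b_3\ge3/2+b_3$. Twice the first bound plus the second is $11/2$. Hence $v(3)\ge11/6$.

*Four blocks.* Let $Y_1,\dots,Y_4\subseteq I$ be disjoint sets of size $k$. Run $Y_4$, with yield $U_4$. Then repeat the following round.

> Open $Y_1\cup Y_2\cup Y_3$, with reply $R'$. Carry out the routine for three blocks, with $\Lambda=R\cup R'$. Close $Y_1\cup Y_2\cup Y_3$. If $\|U_j\cap R\|>\|U_4\cap R\|+\varepsilon$ for some $j\le3$, exchange the names $Y_j$ and $Y_4$, let $U_j$ be the new $U_4$, and repeat. Otherwise stop.

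Again the number of rounds is bounded. Every move after the run that yielded the current $U_4$ avoids $Y_4$. So $R\cap U_4$ is disjoint from all replies of the last round. With $R',Q,U_j,b_j,b,\eta$ taken from the end of that round, put
$$\alpha=\|R\cap U_4\|,\qquad\beta=\|R\cap Q\|,\qquad\rho=\|R'-R\|,\qquad\xi=\rho+\eta/2-b .$$

By (6), the score is already at least $1+v(k)+\xi$. By (S), a final run of $I-Y_4$ would make it at least $v(n-k)+\alpha$. A final run of $I-(Y_1\cup Y_2)$ would instead make it at least $v(n-2k)+\beta$. The challenger chooses the better of these two runs, using fixed rational approximations to the two values of $v$. Thus
$$\text{score}\ge\max\{1+v(k)+\xi,\ \ v(n-k)+\alpha,\ \ v(n-2k)+\beta\}. \tag{7}$$

We need four estimates.

- Since $R'$ avoids $R\cap U_4$, we have $\rho\ge\alpha$.
- By (5), the sets $U_1,U_2,U_3$ are disjoint within $R'-R$. Each meets $R$ in weight at most $\alpha$. So $b\le(b_1+b_2+b_3)/3\le\alpha+\rho/3$.
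- The set $Q$ avoids the disjoint subsets $\Lambda\cap U_3$ and $R\cap U_4$ of $\Lambda$, and $\|\Lambda\|=1+\rho$. So $\eta\ge b+\alpha-\rho$.
- The set $Q$ avoids $U_3\cap(R'-R)$, whose weight is at least $b-\alpha$. So $\beta\ge1-\eta-(\rho-b+\alpha)$.

The first three estimates give
$$\xi\ge(\rho+\alpha-b)/2\ge\rho/3\ge\alpha/3 .$$
Substituting $\eta=2\xi-2\rho+2b$ in the fourth, and using the first two, gives
$$\beta\ge1-2\xi+\rho-b-\alpha\ge1-2\xi-4\alpha/3 .$$
Therefore
$$6\xi+4\alpha+3\beta\ge3\qquad\text{and}\qquad6\xi+\beta\ge1 .$$

Adding the three bounds in (7) with coefficients $6,4,3$ proves (iii). For $n=4$ and $k=1$, the coefficients $6,0,1$ give $7v(4)\ge12+3/2+1=29/2$. This completes (ii). ∎

*Proof of Proposition 5A.* Clause (i) follows from the two lemmas and Proposition 4A(ii), since $P_a\ge P_0$.

For (ii), it suffices to show that $v(n)>g(n)$ for $n\ge3$. Lemma 5B(i) gives $v\ge g$. We have $11/6>7/4=g(3)$ and $29/14>2=g(4)$. For $n\ge5$, the maximum defining $g(n)$ is attained by the split into $\lfloor n/2\rfloor$ and $\lceil n/2\rceil\ge3$. So strict inequality follows by induction from Lemma 5B(i).

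For (iii), we show that $v(n)\ge c\ln(n+1)$. For $n\le3$ this follows from the bounds $1$, $3/2$, $11/6$. For $n\ge4$ let $k=\lfloor n/4\rfloor$. Then $k+1$, $n-k+1$, and $n-2k+1$ are at least $1/4$, $3/4$, and $1/2$ times $n+1$, respectively. Induction and Lemma 5B(iii) give
$$13v(n)\ge9+13c\ln(n+1)-c\bigl(6\ln4+4\ln\tfrac43+3\ln2\bigr)=13c\ln(n+1).\qquad∎$$

COROLLARY 5A. *For all sufficiently large $n$ and all $a\in N$,*
$$0.77\,P_*(n)<P_a(n)<0.93\,P_*(n).$$

*Proof.* By Corollary 3A, $1/P_*(n)=\ln n/\ln4+O(1)$, and $1/\ln4=0.7213\ldots$. Apply Propositions 4A(i) and 5A(iii). ∎

## 6. Concluding Remarks

The languages in our counterexamples are very simple. They are eventually periodic in Section 3, and finite or cofinite in Section 5. The whole difficulty lies in their presentation by r.e. indices.

The lower bound of Section 3 never runs a conjecture. It therefore holds however conjectures are interpreted as languages. The lower bound of Section 5 does use the fact that an r.e. conjecture cannot retract a number.

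We have not determined $P_a(n)$ for finite $a$ and $n\ge5$. Our bounds place every limit point of $1/(P_a(n)\ln n)$ between $0.779$ and $0.93$, but they do not show that a limit exists. Nor do we know whether Lemma 5A is always an equality, as it is for $n\le4$. If it is, then a fixed allowance of errors never raises the probability of successful synthesis from $n$ grammars.
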